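# Heterogeneous Coefficients, Limited Support, and Sharp Limits to Identification of Distributional Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $T$ treatments that can be combined, an additive heterogeneous coefficients model identifies all average effects from $T+1$ treatment combinations per value of the controls. The same combinations identify quantile effects for continuous outcomes when heterogeneity is scalar. We determine what survives without that restriction, for potential outcomes in $[0,1]$ and coefficients independent of treatments given the controls. Let $N$ be the expected number of combinations with positive probability given the controls, and suppose $N=o(T^{k+1})$ for a fixed $k$. Then, at all but a vanishing fraction of combinations, any two outcome distributions with the same first $k$ moments are generated, up to vanishing error, by observationally equivalent models. This is sharp, since about $T^k/k!$ combinations identify $k$ moments. We also find the exact smallest $N$ that identifies a given continuous functional at every combination. Determining all quantile functions up to worst-case integrated error $\varepsilon$ takes $N=(\varepsilon T)^{\{\pi/2+o(1)\}/\varepsilon}$ as $\varepsilon\to0$ and $\varepsilon T\to\infty$.

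**Keywords:** Multiple treatments; Heterogeneous coefficients; Conditional nonsingularity; Quantile treatment effect; Partial identification; Moment problem.

## 1. Introduction

When $T$ treatments can be given jointly there are $2^T$ treatment combinations, and only a few of them may be available to units with given characteristics. Newey and Stouli (2022) show that this need not prevent identification in an additive model with heterogeneous coefficients. Average effects are identified if the second moment matrix of the regressors is nonsingular given the controls, which is possible with $T+1$ combinations. Their Theorem 4(ii) reaches the same conclusion for distributional and quantile effects on a continuous outcome. It relies on a scalar heterogeneity restriction: given the controls, all coefficients increase with a single unobserved rank.

We ask how much of that conclusion can be retained without the restriction. We maintain additivity and conditional independence, take potential outcomes to lie in $[0,1]$, and allow any joint distribution of treatments and controls. The size $N$ of this design is the expected number of combinations that can occur given the controls.

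It is familiar that a design of size about $T^k/k!$ can identify $k$ moments of every potential outcome. Our first main result is a converse. For fixed $k$, no design of size $o(T^{k+1})$ can guarantee anything more in the limit. At almost every combination, *every* pair of distributions sharing $k$ moments is approximated by a pair of models that generate exactly the same data. For instance, with $o(T^2)$ combinations, a policy that gives nearly everyone the outcome $1/2$ may be indistinguishable from one that gives about half the population $0$ and the other half $1$.

Our second main result gives the cost of going further. We obtain the exact smallest size that identifies any given continuous functional at all combinations. For quantile functions we obtain the best worst-case accuracy up to a constant factor for all $N\le2^{T-1}$, and its sharp constant for sizes between polynomial and exponential in $T$. Two extensions show that the obstruction is present at a fixed population in which no treatment has any effect, and that two unobserved ranks already make common support necessary for point identification of the distributions.

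## 2. Modeling of Distributional Effects

### 2.1. Modeling framework

Let $D\in\{0,1\}^T$ record the treatments received and let $X$ be an observed control variable. The outcome is $Y=Y(D)$, where

$$
Y(d)=p(d)^{\mathrm T}\beta,\qquad p(d)=(1,d_1,\ldots,d_T)^{\mathrm T},\qquad d\in\{0,1\}^T. \tag{1}
$$

**Assumption 1.** The vector $\beta$ is independent of $D$ given $X$, and $0\le Y(d)\le1$ for all $d$, with probability one.

The bound fixes a scale for approximation errors. Lower bounds proved under it remain valid in any larger model.

A *design* is a distribution of $(D,X)$. Its conditional support and size are

$$
S(x)=\{d:\Pr(D=d\mid X=x)>0\},\qquad N=E|S(X)|.
$$

A *population* $P$ is a conditional distribution of $\beta$ given $X$, joined to the design according to Assumption 1. We write $P\sim P'$ if two populations generate the same distribution of $(Y,D,X)$. Equivalently, for almost every $x$ and every $s\in S(x)$, they give the same distribution of $Y(s)$ conditional on $X=x$.

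Mixing two equivalent populations with a common third one preserves equivalence. So does replacing every $Y(d)$ by $(1-h)Y(d)+hU$, where $U$ is an independent uniform variable and $h>0$ is small. Our discrete examples can therefore be made continuous at an arbitrarily small cost in the distance $W$ below.

### 2.2. The distribution structural function and its moments

Let $G_P(d)$ be the distribution of $Y(d)$ under $P$. Its distribution and quantile functions are the structural functions studied by Imbens and Newey (2009) and Newey and Stouli (2022). For distributions on $[0,1]$ we use

$$
W(F,F')=\int_0^1|F^{-1}(\tau)-F'^{-1}(\tau)|\,d\tau=\int_0^1|F(y)-F'(y)|\,dy.
$$

This is the Wasserstein distance. It equals the supremum of $\int\varphi\,d(F-F')$ over $1$-Lipschitz functions $\varphi$, and is at most the total variation distance $\mathrm{TV}(F,F')$. Continuity of functionals refers to $W$, under which the distributions on $[0,1]$ form a compact space. We write $F\equiv_kF'$ if the moments of orders $0,\ldots,k$ agree, and put $\mathcal Y_m=\{0,1/m,\ldots,1\}$.

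Let $p_k(d)$ list the products $\prod_{t\in B}d_t$ over all sets $B$ of at most $k$ treatments. Its length is

$$
J_k=\sum_{j=0}^k\binom Tj.
$$

A design is *conditionally nonsingular of order $k$* if $E\{p_k(D)p_k(D)^{\mathrm T}\mid X\}$ is nonsingular with probability one. Order one is the condition of Newey and Stouli.

For $j\le k$, the function $d\mapsto E\{Y(d)^j\mid X\}$ is a linear combination of the entries of $p_k(d)$. Under nonsingularity of order $k$, its coefficients are recovered by regressing $Y^j$ on $p_k(D)$ given $X$. Hence

$$
P\sim P'\quad\Longrightarrow\quad G_P(d)\equiv_kG_{P'}(d)\ \text{ for all }d. \tag{2}
$$

This is the usual argument for moments in random coefficients models (e.g., Hermann and Holzmann, 2025).

The condition holds with $N=J_k$ if $S(x)$ consists of the combinations that differ from a default combination in at most $k$ places. For the default $0_T$, the vectors $p_k(s)$ form a triangular matrix with unit diagonal, and other defaults follow by relabeling. We call this a *ball design* of radius $k$. The default may depend on $x$, so all $2^T$ combinations may belong to the marginal support of $D$.

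## 3. Identification Analysis

### 3.1. Main results

Our first theorem constructs populations whose outcome distribution at a target $d$ is nearly arbitrary, while the data depend on only $k$ of its moments. Appendix A describes the underlying model, and Appendix B contains all proofs.

**Theorem 1.** *Consider any design of size $N$ and integers $0\le k<m\le T/4$. There are numbers $\eta(d)\ge0$ with*

$$
2^{-T}\sum_d\eta(d)\le2\left\{N(m/T)^{k+1}\right\}^{1/2}, \tag{3}
$$

*and populations $P_{d,F}$, indexed by combinations $d$ and distributions $F$ on $\mathcal Y_m$, such that:*

*(i) $\mathrm{TV}\{G_{P_{d,F}}(d),F\}\le\eta(d)$;*

*(ii) $P_{d,F}\sim P_{d,F'}$ whenever $F\equiv_kF'$.*

The equivalence in (ii) is exact, so no sample size separates the two populations. The populations depend on the target $d$, but the error $\eta(d)$ does not depend on $F$.

To state the consequences for a real functional $\theta$ of the outcome distribution, define

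$$
\Delta_\theta(d)=\sup_{P\sim P'}\big|\theta\{G_P(d)\}-\theta\{G_{P'}(d)\}\big|,
\qquad
\delta_k(\theta)=\sup_{F\equiv_kF'}|\theta(F)-\theta(F')|.
$$

The first quantity is the largest width that the identified set for $\theta$ at $d$ can have under the design. The second is the largest width when only $k$ moments are known.

**Theorem 2.** *Fix $k\ge0$, let $T\to\infty$, and consider designs with $N=o(T^{k+1})$. There are $\varepsilon_T\to0$ and sets $\mathcal D_T$ containing all but a fraction $\varepsilon_T$ of the combinations, such that:*

*(i) for every $d\in\mathcal D_T$ and all distributions $F\equiv_kF'$ on $[0,1]$, there are $P\sim P'$ with*

$$
W\{G_P(d),F\}\le\varepsilon_T,\qquad W\{G_{P'}(d),F'\}\le\varepsilon_T;
$$

*(ii) if the designs are also conditionally nonsingular of order $k$, then for every continuous $\theta$,*

$$
\max_{d\in\mathcal D_T}|\Delta_\theta(d)-\delta_k(\theta)|\to0.
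$$

Thus (2) asymptotically exhausts the restrictions that observational equivalence places on a pair of outcome distributions at a typical combination. This is so although the data reveal the entire conditional distribution of the outcome at every combination in the support.

For $k=1$, the limiting worst-case bounds under conditional nonsingularity are exactly those implied by the mean and the range of the outcome. Enlarging the support from $T+1$ to $T^{1.99}$ combinations, however they are chosen, leaves these limits unchanged.

We next locate the size at which a functional becomes identified. Define the *order* $\kappa$ of $\theta$ as the smallest $k$ with $\delta_k(\theta)=0$, and set $\kappa=\infty$ if there is none. The mean has order one and the variance order two. A functional $\int\varphi\,dF$ of order $k$ has all divided differences of $\varphi$ of order $k+1$ equal to zero, so $\varphi$ is a polynomial. Hence the mean shortfall $\int\max(c-y,0)\,dF(y)$ below a level $c\in(0,1)$ has infinite order.

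**Theorem 3.** *Let $\theta$ be continuous, with order $1\le\kappa\le\infty$.*

*(i) For each $T$, the smallest size of a design with $\Delta_\theta(d)=0$ for all $d$ is exactly $J_{\min(\kappa,T)}$.*

*(ii) If $T\to\infty$ and $\max_d\Delta_\theta(d)\to0$, then $\liminf N/(T^j/j!)\ge1$ for every integer $1\le j\le\kappa$.*

For $T\ge2$ and $N<1+T+\binom T2$, therefore, the only continuous functionals identified at every combination are functions of the mean. By (ii), tolerating a vanishing error does not reduce even the leading constant in the required size when the order is finite. When the order is infinite, no polynomial size suffices.

For the whole quantile function, the best accuracy that a design can guarantee is

$$
\omega(T,N)=\inf_{\text{designs of size}\,\le N}\ \max_d\ \sup_{P\sim P'}W\{G_P(d),G_{P'}(d)\}.
$$

**Theorem 4.** *Let $1\le N\le2^{T-1}$, and let $k$ be the largest integer with $J_k\le N$. Then*

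$$
\frac1{4k+6}\le\omega(T,N)\le\frac{\pi}{2k+2}. \tag{4}
$$

*If $k\to\infty$ and $k/T\to0$, then $k\,\omega(T,N)\to\pi/2$. Consequently, as $\varepsilon\to0$ and $\varepsilon T\to\infty$,*

$$
\inf\{N:\omega(T,N)\le\varepsilon\}=(\varepsilon T)^{\{\pi/2+o(1)\}/\varepsilon}. \tag{5}
$$

Ball designs satisfy the upper bound in (4), so they are asymptotically optimal in this range. Adding $0_T$ to each $S(x)$ raises $N$ by at most one and identifies the untreated distribution. Hence (5) also applies to the integrated error in quantile treatment effects relative to no treatment. Under scalar heterogeneity the corresponding size is $T+1$, with no error.

### 3.2. Extensions

Theorems 1–4 concern the worst case over populations, which are chosen after the design. One might hope to do better by adapting the design to the true population. The next result shows that a single population resists all designs, at the price of a logarithmic factor.

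Let $b_m$ be the distribution of $\mathrm{Bin}(m,1/2)/m$. Let $P_0$ be the population in which $\beta_0\sim b_m$ independently of $X$, and $\beta_1=\cdots=\beta_T=0$. Under $P_0$ heterogeneity is scalar and no treatment affects anyone.

**Theorem 5.** *Let $0\le k<m$ and $T\ge\max(m,3)$. For any design of size $N$ there are numbers $\eta(d)\ge0$ with*

$$
2^{-T}\sum_d\eta(d)\le C_m\left\{N\left(\frac{\log T}{T}\right)^{k+1}\right\}^{1/3},
$$

*where $C_m$ depends only on $m$, such that the following holds. For every $d$ and every distribution $F\equiv_kb_m$ on $\mathcal Y_m$, some population $P\sim P_0$ satisfies $\mathrm{TV}\{G_P(d),F\}\le\eta(d)$.*

For example, take $k=1$, $m=2$ and $N=o(T^2/\log^2T)$. At every observed combination the outcome equals $0$, $1/2$ and $1$ with probabilities $1/4$, $1/2$ and $1/4$. Yet, for all but a vanishing fraction of targets, the identified set comes arbitrarily close both to the point mass at $1/2$ and to the uniform distribution on $\{0,1\}$.

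One might also weaken scalar heterogeneity without discarding it. For point identification, a second rank already removes its benefit.

**Theorem 6.** *Suppose that $\Pr(D=d\mid X)=0$ with positive probability. Let $U$ and $V$ be independent uniform variables on $[0,1]$, independent of $(D,X)$. There are populations $P\sim P'$ with $G_P(d)\ne G_{P'}(d)$ in which, given $X$, every $\beta_t$ is a smooth function of $(U,V)$ with strictly positive partial derivatives. These functions can be chosen arbitrarily close, in $C^1$ norm, to the scalar model $\beta_t=(U+V)/(2T+2)$.*

## 4. Discussion

Conditional nonsingularity plays different roles for averages and for distributions. With a support of size $o(T^2)$ it delivers the mean. At a typical combination, and for large $T$, any further guarantee about continuous functionals must come from restrictions on heterogeneity. By Theorem 5, this dependence on restrictions remains when the data fit a scalar model perfectly.

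The closest work on finitely supported regressors concerns moments of the coefficients. Hermann and Holzmann (2025) give rank conditions for their identification and variance bounds for a binary regressor. Botosaru and Powell (2026) give necessary and sufficient support conditions at every order. Their identified sets are sharp relative to the full data distribution at second order, and relative to conditional moments at higher orders. It is also known that the joint distribution of the coefficients is not identified in general when the regressors lie in the zero set of a polynomial (Cuesta-Albertos et al., 2007; Gaillac and Gautier, 2021). That condition holds for dummy variables even under common support, so it does not settle identification of $G_P(d)$. Cholaquidis (2026) obtains stability rates for recovering a joint distribution from inexact projections in fixed dimension.

Our bounds use the full data distribution, cover all continuous functionals of the potential outcome distributions, and hold for every design of a given size. To our knowledge, the converse to (2) in Theorems 1 and 2 and the sharp sizes in Theorems 3 and 4 are new.

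Several ideas in the proofs come from elsewhere. Lemma 1 is the classical averaging argument for widths of orthonormal systems; see Malykhin (2022). Conditioning on parity is a standard way to match projections, also used by Cholaquidis (2026). Removing Fourier coefficients and then restoring positivity follows work on limited independence by Alon et al. (2003) and O'Donnell and Zhao (2018). Lemma 4 is a block version of the leverage reweighting of Cohen et al. (2015). That $k$ moments determine a distribution to order $1/k$ in $W$ is shown by Kong and Valiant (2017). The constant $\pi/2$ for that univariate problem goes back to Nikolskii (1946), and Lemma 3 supplies the version on a coarse grid that we need. Thresholds at integer powers of the dimension also arise for approximation by random features (Ghorbani et al., 2021).

We have not determined the limiting widths when $N$ is a fixed fraction of $J_{k+1}$, nor whether the logarithm in Theorem 5 can be removed in general.

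## Appendix A. A model with heterogeneous treatment needs

For $B\subseteq\{1,\ldots,T\}$ write $\chi_s(B)=\prod_{t\in B}(2s_t-1)$. A unit's *type* is a pair $(A,\sigma)$, where $A$ is a set of $m$ treatments that matter to the unit and $\sigma\in\{-1,1\}^A$ records whether each is harmful or helpful. Its potential outcomes are

$$
Y(s)=\frac1m\sum_{t\in A}\mathbb 1(2s_t-1=\sigma_t).
$$

These are affine in $s$ and belong to $\mathcal Y_m$. Any conditional distribution of types given $X$ thus defines a population. All our constructions depend on $x$ only through $S(x)$, which takes finitely many values, so measurability is automatic.

Let $\nu$ be the uniform distribution of types and put $\sigma_B=\prod_{t\in B}\sigma_t$. Under $\nu$, given $A$, the variables $u_t=\sigma_t(2s_t-1)$ are independent uniform signs and $Y(s)$ is a symmetric function of them. Hence $Y(s)\sim b_m$ and, for any function $\varphi$ and $B\subseteq A$,

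$$
E_\nu[\varphi\{Y(s)\}\sigma_B\mid A]=\varphi_{|B|}\,\chi_s(B), \tag{6}
$$

where the numbers $\varphi_j$ depend only on $\varphi$, $m$ and $j$.

For $F$ on $\mathcal Y_m$, let $f_{d,F}$ be the ratio of the probability mass functions of $F$ and $b_m$, evaluated at $Y(d)$. This is a density with respect to $\nu$. Under it, $A$ is uniform, $Y(d)\sim F$, and the signs $\sigma_t(2d_t-1)$ are exchangeable given $A$. Expanding in products of signs gives

$$
f_{d,F}(A,\sigma)=\sum_{B\subseteq A}c_{|B|}(F)\,\sigma_B\,\chi_d(B), \tag{7}
$$

where $c_j(F)$ is the expected product of $j$ of these exchangeable signs. In particular $c_0=1$, $|c_j|\le1$, and $c_j(b_m)=0$ for $j\ge1$.

Given $Y(d)=y$, any $i$ specified signs are all positive with probability $\binom{my}{i}/\binom mi$, a polynomial of degree $i$ in $y$. Writing each sign as twice an indicator minus one shows that $c_j(F)$ depends only on the first $j$ moments of $F$.

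## Appendix B. Proofs

### Preliminary results

**Lemma 1.** *Let $\mathcal B$ be a nonempty family of sets of treatments, and put $\langle g,h\rangle=|\mathcal B|^{-1}\sum_{B\in\mathcal B}g(B)h(B)$. If $\Pi$ is the orthogonal projection onto the span of $\{\chi_s:s\in S\}$, then*

$$
2^{-T}\sum_d\|\Pi\chi_d\|^2\le|S|/|\mathcal B|.
$$

*Proof.* Since $2^{-T}\sum_d\chi_d(B)\chi_d(B')=\mathbb 1(B=B')$, every unit vector $g$ satisfies $2^{-T}\sum_d\langle g,\chi_d\rangle^2=1/|\mathcal B|$. Sum over an orthonormal basis of the span. ∎

Let $F_j^+$ and $F_j^-$ be the distribution $b_j$ conditioned on $jy$ being even and odd, respectively. Their difference has mass $2^{1-j}(-1)^i\binom ji$ at $i/j$, so it annihilates polynomials of degree below $j$. Their supports are $1/j$ apart, so $W(F_j^+,F_j^-)\ge1/j$.

**Lemma 2.** *Consider a design of size $N$. Let $1\le j\le T$ and $0<a\le1-N/J_j$. There are a combination $d$ and populations $P\sim P'$, with all potential outcomes in $\mathcal Y_j$, such that*

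$$
G_P(d)-G_{P'}(d)=a(F_j^+-F_j^-).
$$

*Proof.* Fix $d$ and condition on $X=x$. In Lemma 1 take $S=S(x)$ and let $\mathcal B$ consist of all sets of at most $j$ treatments. Put $g=\chi_d-\Pi\chi_d$, so that $J_j^{-1}\sum_B|g(B)|\le\|g\|\le1$.

Draw $B$ with probability $|g(B)|/J_j$, and with the remaining probability set $\beta=0$. Given $B$, take $j$ bits, denoted $\xi_t$ for $t\in B$ and $\xi'_i$ for $1\le i\le j-|B|$, and set

$$
jY(s)=\sum_{t\in B}\mathbb 1(s_t=\xi_t)+\sum_i\xi'_i.
$$

This has the form (1). If $K$ is the sum of the $j$ bits, then $(-1)^{jY(s)}=(-1)^K\chi_s(B)$.

Under $P$, draw the bits uniformly subject to $(-1)^K=\operatorname{sign}g(B)$. Under $P'$, use the opposite parity. In both cases the $j$ summands of $jY(s)$ are uniform on a parity class. The two distributions of $Y(s)$ given $X=x$ therefore differ by

$$
\langle g,\chi_s\rangle(F_j^+-F_j^-).
$$

The multiplier is zero for $s\in S(x)$, so $P\sim P'$. At $s=d$ it equals $1-\|\Pi\chi_d\|^2$. By Lemma 1, its expectation over $X$ is at least $1-N/J_j$ for some $d$. Replacing $P'$ by a mixture of $P$ and $P'$ reduces this expectation to exactly $a$. ∎

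**Lemma 3.** *For each $\gamma\in(0,1)$ there is $L_\gamma$ such that, for all large $k$, there are an integer $m\in(k,L_\gamma k]$ and distributions $F\equiv_kF'$ on $\mathcal Y_m$ with $W(F,F')\ge(1-\gamma)\pi/(2k)$.*

*Proof.* Fix $\alpha\in(0,1/4)$ and an integer $L>\alpha^{-3}$. Let $r=\lceil\alpha k\rceil$, let $n$ be the smallest even integer above $k+2r$, and put $m=(L+1)n$. For $0\le i\le n$ define

$$
y_i=\frac{1-\cos(i\pi/n)}2,\qquad z_i=\frac{\lfloor Lny_i\rfloor+i}{m}.
$$

The $z_i$ are strictly increasing points of $\mathcal Y_m$, with $z_{n/2}=y_{n/2}=1/2$. For $i\ne l$,

$$
Ln|y_i-y_l|\le m|z_i-z_l|\le Ln|y_i-y_l|+2|i-l|. \tag{8}
$$

Let $a_i=\prod_{l\ne i}|z_i-z_l|^{-1}$. By the divided difference formula, $\sum_i(-1)^ia_iq(z_i)=0$ for every polynomial $q$ of degree below $n$. For the Chebyshev points $y_i$, the products $\prod_{l\ne i}|y_i-y_l|^{-1}$ have a common value for $0<i<n$ and half that value at the endpoints (Berrut and Trefethen, 2004). Also $|y_l-y_{n/2}|\ge|l-n/2|/n$. Applying the lower bound in (8) at $i$ and the upper bound at $n/2$ gives

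$$
a_i/a_{n/2}\le(1+2/L)^n\le e^{2n/L}.
$$

Give $z_i$ the weight $a_i\{4z_i(1-z_i)\}^r$. Since $k+2r<n$, the even and odd indices carry the same total weight and the same first $k$ moments. Normalize them to obtain $F\equiv_kF'$.

The common normalizing constant is at least $a_{n/2}$. Hence the mass of $F$ on $\{|z-1/2|>\alpha\}$ is at most

$$
(n+1)\exp(2n/L-4\alpha^2r),
$$

which tends to zero because $n/k\to1+2\alpha<2$ and $1/L<\alpha^3$.

At each remaining point, (8) gives $|y_i-1/2|\le2\alpha$, so $\sin(i\pi/n)\ge(1-16\alpha^2)^{1/2}$. By (8) again, the distance from $z_i$ to either neighbor is at least

$$
\frac{L}{L+1}\,\frac{\pi}{2n}\left\{(1-16\alpha^2)^{1/2}-o(1)\right\}.
$$

Finally, $W(F,F')$ is at least the mean distance under $F$ to the support of $F'$. Taking $\alpha$ small enough proves the result, with $L_\gamma=2(L+1)$. ∎

**Lemma 4.** *Let $Z_j$ be at most $m$ matrices, each with $r\ge1$ columns. Suppose each row carries a label $A$ from a common set of $n$ labels, and let $\epsilon>0$. There are weights $w_A\in[0,1]$, equal to one for all but at most $\epsilon n$ labels, and symmetric matrices $0\preceq H_j\preceq I$ with diagonal entries at most $mr/(\epsilon n)$, such that*

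$$
Z_j^{\mathrm T}\Lambda_j(I-H_j)=0.
$$

*Here $\Lambda_j$ is diagonal, with entry $w_A$ in each row labeled $A$.*

*Proof.* Put $\lambda=mr/(\epsilon n)$. For $\alpha>0$ and $v\in(0,1]^n$, let $w_A=v_A^{1/2}$ and $M_j=\alpha I+Z_j^{\mathrm T}\Lambda_j^2Z_j$. The function

$$
\sum_j\log\det M_j-\lambda\sum_A\log v_A
$$

tends to infinity when any $v_A$ tends to zero, so it has a minimizer. At that point set $H_j=\Lambda_jZ_jM_j^{-1}Z_j^{\mathrm T}\Lambda_j$. Then $0\preceq H_j\preceq I$ and $\operatorname{tr}H_j\le r$.

Let $\ell_A$ be the sum, over all $j$, of the diagonal entries of $H_j$ labeled $A$. The derivative of the objective in $v_A$ is $(\ell_A-\lambda)/v_A$. Thus $\ell_A\le\lambda$, with equality if $v_A<1$. Since $\sum_A\ell_A\le mr$, at most $\epsilon n$ weights are below one.

Moreover, $Z_j^{\mathrm T}\Lambda_j(I-H_j)=\alpha M_j^{-1}Z_j^{\mathrm T}\Lambda_j$ has operator norm at most $\sup_{z\ge0}\alpha z/(\alpha+z^2)\le\alpha^{1/2}$. Let $\alpha\to0$ along a subsequence on which the weights and the $H_j$ converge and the set $\{A:w_A<1\}$ is constant. ∎

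### Proof of Theorem 1

Fix $d$, condition on $X=x$, and write $S=S(x)$. Let $\langle\cdot,\cdot\rangle_j$ and $\Pi_j$ be the inner product and projection of Lemma 1 for the family of sets of exactly $j$ treatments. For $k<j\le m$ define

$$
r_j=\Pi_j\chi_d,\qquad R_j(A,\sigma)=\sum_{B\subseteq A,\ |B|=j}r_j(B)\sigma_B,
$$

and put $h=\sum_{j>k}|R_j|$ and $\eta_S(d)=E_\nu h$. None of these depends on $F$. Let

$$
\tilde f_{d,F}=\frac{f_{d,F}-\sum_{j>k}c_j(F)R_j+h}{1+\eta_S(d)}.
$$

Since $E_\nu R_j=0$, this function integrates to one. Since $|c_j(F)|\le1$, it is at least $f_{d,F}/\{1+\eta_S(d)\}$. It is therefore a density, within total variation distance $\eta_S(d)$ of $f_{d,F}$. Let $P_{d,F}$ draw types from this density given $X=x$. Then (i) holds with $\eta(d)=E\{\eta_{S(X)}(d)\}$.

For any $\varphi$ and $s\in S$, equations (6) and (7) give

$$
\begin{aligned}
\{1+\eta_S(d)\}E_\nu[\varphi\{Y(s)\}\tilde f_{d,F}]
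={}&E_\nu[\varphi\{Y(s)\}h]+\sum_{j\le k}\binom mj\varphi_jc_j(F)\langle\chi_d,\chi_s\rangle_j\\
&+\sum_{j>k}\binom mj\varphi_jc_j(F)\langle\chi_d-r_j,\chi_s\rangle_j.
\end{aligned}
$$

The last sum vanishes by the definition of $r_j$. The other terms depend on $F$ only through its first $k$ moments, which proves (ii).

The products $\sigma_B$ are orthonormal given $A$, so $E_\nu R_j^2=\binom mj\|r_j\|_j^2$. By Jensen's inequality and Lemma 1,

$$
2^{-T}\sum_d\eta(d)\le\sum_{j=k+1}^m\left\{N\binom mj\Big/\binom Tj\right\}^{1/2}\le N^{1/2}\sum_{j>k}(m/T)^{j/2}.
$$

As $m/T\le1/4$, this gives (3). ∎

### Proof of Theorem 2

For $Z\sim F$, let $F^{(m)}$ be the distribution of $\mathrm{Bin}(m,Z)/m$. The $j$th binomial moment is a polynomial of degree at most $j$ in $Z$, and the conditional variance of $\mathrm{Bin}(m,Z)/m$ is at most $1/(4m)$. Hence

$$
F\equiv_kF'\ \Longrightarrow\ F^{(m)}\equiv_kF'^{(m)},\qquad W(F,F^{(m)})\le\frac1{2\sqrt m}. \tag{9}
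$$

Put $\rho=N/T^{k+1}$ and $m=\lfloor\rho^{-1/(k+2)}\rfloor$. Then $m\to\infty$, and $N\ge1$ gives $m\le T^{(k+1)/(k+2)}$. Theorem 1 therefore applies for large $T$, with the right side of (3) at most $2\rho^{1/(2k+4)}$.

Let $\mathcal D_T=\{d:\eta(d)\le\rho^{1/(4k+8)}\}$. By Markov's inequality, it omits at most a fraction $2\rho^{1/(4k+8)}$ of the combinations. The populations $P_{d,F^{(m)}}$ and $P_{d,F'^{(m)}}$ prove (i).

For (ii), implication (2) gives $\Delta_\theta(d)\le\delta_k(\theta)$. Part (i) and uniform continuity of $\theta$ give $\Delta_\theta(d)\ge\delta_k(\theta)-o(1)$, uniformly on $\mathcal D_T$. ∎

### Proof of Theorem 3

A ball design of radius $\min(\kappa,T)$ identifies $\theta$ at every $d$. This follows from (2) if $\kappa<T$, and from common support otherwise.

Both lower bounds follow from one claim. Fix $j\ge1$ and $a>0$. If a sequence of designs has $T\ge j$, $N\le(1-a)J_j$ and $\max_d\Delta_\theta(d)\to0$, then $\delta_{j-1}(\theta)=0$. For (i), apply the claim to a constant sequence with $j=\min(\kappa,T)$. For (ii), apply it to a subsequence violating the bound, using $J_j/(T^j/j!)\to1$. In each case the conclusion contradicts $j\le\kappa$.

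To prove the claim, let $m\ge j$, and let $F$ have mass at least $\epsilon>0$ at every point of $\mathcal Y_m$. For $0\le i\le m-j$, let $\mu_i$ be the image of $F_j^+-F_j^-$ under $y\mapsto(i+jy)/m$.

For each design in the sequence, apply this map to the outcomes of the populations in Lemma 2. They remain equivalent, and their distributions $G,G'$ at the target are supported on $\mathcal Y_m$, with $G-G'=a\mu_i$. For $0<\lambda\le\epsilon$ we can write $F=\lambda G+(1-\lambda)R$ for some distribution $R$. Mix each population, with weight $\lambda$, with the population having zero slopes and intercept distribution $R$. The resulting equivalent populations have target distributions $F$ and $F-\lambda a\mu_i$. Interchanging $G$ and $G'$ gives the opposite sign. These distributions do not depend on the design, so

$$
\theta(F\pm\lambda a\mu_i)=\theta(F),\qquad0<\lambda\le\epsilon. \tag{10}
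$$

The $m-j+1$ measures $\mu_i$ have distinct leftmost support points and are thus linearly independent. By counting dimensions, they form a basis of the signed measures on $\mathcal Y_m$ that annihilate polynomials of degree below $j$. Successive applications of (10) show that $\theta$ is locally constant on each set of fully supported distributions on $\mathcal Y_m$ with given first $j-1$ moments. Such a set is convex, so $\theta$ is constant on it.

For arbitrary $F\equiv_{j-1}F'$, mix each of $F^{(m)}$ and $F'^{(m)}$ with the uniform distribution on $\mathcal Y_m$, giving the latter weight $1/m$. By (9), the two mixtures share $j-1$ moments and so have the same value of $\theta$. Letting $m\to\infty$ gives $\theta(F)=\theta(F')$. ∎

### Proof of Theorem 4

The Favard–Akhiezer–Krein theorem states that a $2\pi$-periodic function with Lipschitz constant $L$ is uniformly within $\pi L/(2k+2)$ of a trigonometric polynomial of degree at most $k$ (DeVore and Lorentz, 1993, Chapter 7). For a $1$-Lipschitz $\varphi$ on $[0,1]$, apply it to $u\mapsto\varphi\{(1+\cos u)/2\}$ and take even parts. This gives an algebraic polynomial of degree at most $k$ within $\pi/(4k+4)$ of $\varphi$. Hence $F\equiv_kF'$ implies $W(F,F')\le\pi/(2k+2)$. A ball design and (2) give the upper bound in (4).

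For the lower bound put $j=\min(2k+3,T)$. If $j=2k+3$, then $\binom T{j-i}\ge\binom Ti$ for $i\le k+1$, so $J_j\ge2J_{k+1}>2N$. If $j=T$, then $J_j=2^T\ge2N$. In either case Lemma 2 applies with $a=1/2$ to every design of size at most $N$. It gives $\omega(T,N)\ge1/(2j)\ge1/(4k+6)$.

Now let $k\to\infty$ with $k/T\to0$. Fix $\gamma\in(0,1)$ and put $k'=\lceil(1+\gamma)(k+1)\rceil$. Take $m$, $F$ and $F'$ from Lemma 3 at order $k'$, so that $m\le2L_\gamma(k+1)=o(T)$. Since $N<J_{k+1}\le\{eT/(k+1)\}^{k+1}$, eventually

$$
N(m/T)^{k'+1}\le\{2eL_\gamma(m/T)^\gamma\}^{k+1}\le4^{-(k+1)}.
$$

For every design of size at most $N$, Theorem 1 at order $k'$ then provides a target with $\eta(d)\le2^{-k}$. Therefore

$$
\omega(T,N)\ge\frac{(1-\gamma)\pi}{2k'}-2^{1-k}.
$$

As $\gamma$ is arbitrary, $k\,\omega(T,N)\to\pi/2$.

Finally, let $\varepsilon\to0$ and $\varepsilon T\to\infty$. Size $J_k$ achieves error $\varepsilon$ for $k=\lceil\pi/(2\varepsilon)\rceil$. It eventually fails to do so for $k=\lfloor(1-\gamma)\pi/(2\varepsilon)\rfloor$. Since $\omega$ is nonincreasing in $N$ and $(T/k)^k\le J_k\le(eT/k)^k$, equation (5) follows. ∎

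### Proof of Theorem 5

Put $\rho=N\{(\log T)/T\}^{k+1}$. If $\rho\ge1$, take $P=P_0$ and $\eta=1$. Otherwise put $\epsilon=\rho^{1/3}$, condition on $X=x$, and write $S=S(x)$.

For $k<j\le m$, let $Z_j$ have rows indexed by pairs $(A,B)$ with $B\subseteq A$, $|A|=m$ and $|B|=j$. Its columns are indexed by $s\in S$, and its entries are $\chi_s(B)$. Apply Lemma 4 with labels $A$, $n=\binom Tm$ and $r=|S|$. The resulting $w_A$ and $H_j$ do not depend on the target.

For a target $d$, let $z_j$ be the vector with entry $\chi_d(B)$ in row $(A,B)$, and let $g_d(A,B)$ be the corresponding entry of $H_jz_j$. Put

$$
\zeta_S(d)=\max_A\sum_{B\subseteq A,\ |B|>k}|g_d(A,B)|.
$$

Define

$$
\tilde f(A,\sigma)=1+\frac{w_A}{1+\zeta_S(d)}\sum_{B\subseteq A,\ |B|>k}c_{|B|}(F)\,\sigma_B\{\chi_d(B)-g_d(A,B)\}.
$$

Since $F\equiv_kb_m$, we have $c_j(F)=0$ for $1\le j\le k$. By (7), the sum is at least $f_{d,F}-1-\zeta_S(d)$. Thus $\tilde f\ge0$, and $\tilde f\ge f_{d,F}/\{1+\zeta_S(d)\}$ wherever $w_A=1$. Also $E_\nu\tilde f=1$. Because $A$ is uniform under $f_{d,F}$, the total variation distance between the two densities is at most

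$$
1-\frac{1-\epsilon}{1+\zeta_S(d)}\le\epsilon+\zeta_S(d).
$$

By (6), for $s\in S$ the terms with $|B|=j>k$ contribute to $E_\nu[\varphi\{Y(s)\}\tilde f]$ a multiple of the $s$th entry of $Z_j^{\mathrm T}\Lambda_j(I-H_j)z_j$, which is zero. So $Y(s)\sim b_m$ under $\tilde f$. The resulting population is equivalent to $P_0$ and has error at most $\eta(d)=\epsilon+E\{\zeta_{S(X)}(d)\}$.

It remains to average over $d$. Each entry of $H_jz_j$ has the form $\sum_{|B|=j}a_B\chi_d(B)$, where each $a_B$ is a sum of $\binom{T-j}{m-j}$ entries from one row of $H_j$. The Cauchy–Schwarz inequality, $H_j^2\preceq H_j$ and Lemma 4 give

$$
\sum_Ba_B^2\le\binom{T-j}{m-j}\frac{m|S|}{\epsilon\binom Tm}\le\frac{m|S|}{\epsilon}(m/T)^j.
$$

The left side is the mean square of that entry when $d$ is uniform.

Bonami's inequality states that a polynomial $g$ of degree at most $j$ in independent uniform signs satisfies $\|g\|_q\le(q-1)^{j/2}\|g\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21). Take $q=1+\log T$. There are at most $(2T)^m$ rows, and $(2T)^{m/q}\le e^m$. Bounding the maximum by the $\ell_q$ norm gives

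$$
2^{-T}\sum_d\|H_jz_j\|_\infty\le e^m\left(\frac{m|S|}{\epsilon}\right)^{1/2}\left(\frac{m\log T}{T}\right)^{j/2}.
$$

Now $\zeta_S(d)\le\sum_{j>k}\binom mj\|H_jz_j\|_\infty$ and $E|S(X)|^{1/2}\le N^{1/2}$. Hence the average of $\eta(d)$ is at most $\epsilon+C'_m(\rho/\epsilon)^{1/2}=(1+C'_m)\rho^{1/3}$, with $C'_m$ depending only on $m$. ∎

### Proof of Theorem 6

Choose $2^{T-1}$ disjoint closed discs of equal radius inside $(0,1)^2$, with centers $(u_i,v_i)$ on the line $u+v=1$. Let $\psi\ge0$ be a nonzero smooth function supported in the disc of that radius about the origin. For $\xi\in\{0,1\}^T$, define the vector $b(\xi)$ by

$$
p(s)^{\mathrm T}b(\xi)=\sum_t\xi_t\mathbb 1(s_t=d_t).
$$

Let $\xi^i$ enumerate the vectors with even sum under $P$, and those with odd sum under $P'$. For $t=0,\ldots,T$ set

$$
\beta_t=\frac{U+V}{2T+2}+h\,\mathbb 1\{d\notin S(X)\}\sum_ib_t(\xi^i)\,\psi(U-u_i,V-v_i).
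$$

For small $h>0$ the partial derivatives are positive and the perturbation is as small as required. Monotonicity and the values at the corners of the square give $0\le\beta_t\le1/(T+1)$, so Assumption 1 holds.

The populations coincide unless $d\notin S(X)$ and $(U,V)$ lies in a disc. On that event, the index of the disc is uniform and independent of the position within it, while $U+V$ depends only on that position. For $s\ne d$, the outcome $Y(s)$ involves at most $T-1$ of the bits, and these are uniform under either parity. Thus $P\sim P'$.

At $s=d$ all the bits enter. For any $y$ and $z$,

$$
\sum_\xi(-1)^{\sum_t\xi_t}\Big(y+z\sum_t\xi_t\Big)^T=(-1)^T\,T!\,z^T.
$$

The $T$th moments of $Y(d)$ under $P$ and $P'$ therefore differ by

$$
(-1)^T\,T!\,h^T\Pr\{d\notin S(X)\}\iint\psi(u,v)^T\,du\,dv\ne0.
$$

Hence $G_P(d)\ne G_{P'}(d)$. ∎
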